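\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ES}{\mathbb{E}_f[S_{\rm vN}]}
\newcommand{\EP}{\mathbb{E}_f[S_{\rm P}]}

\title{Quantum Interpolating Ensemble: Classification of Gamma-Polygamma Closed Forms for the Average Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average von Neumann entropies of the Hilbert-Schmidt and Bures-Hall ensembles are given by formulas whose length does not depend on the dimension $m$. For the interpolating ensemble of Wei and Witte, which contains these two at $\theta=2$ and $\theta=1$, the known formula is a sum of $m$ terms. We determine how far it can be simplified, for any fixed parameters $\theta>0$ and $a>-1$. Remove the digamma term due to the trace constraint. What remains is a finite sum of products of rational functions, polygamma functions and gamma quotients of polynomial growth, the last two with arguments linear in $m$, if and only if $\theta=2$ or $1/\theta$ is an integer. It satisfies a linear recurrence with polynomial coefficients if and only if $\theta$ is rational. When $2/\theta$ is not an integer, we find an asymptotically best approximation by rational and polygamma functions; its error has exact order $m^{-2-2/\theta}$ for all but finitely many $a$. The average purity is rational in $m$ if and only if $2/\theta$ is an integer.
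\end{abstract}

\noindent\emph{Keywords:} entanglement entropy; interpolating ensemble; Page's formula; closed forms; difference equations.

\noindent Mathematics Subject Classification 2020: 81P40, 15B52, 33B15, 33C20, 39A06

\section{Introduction and the Closed-form Problem}\label{sec:intro}
A random density matrix models a quantum state about which little is known. The mean of its entropy measures the entanglement to be expected in such a state. For the standard ensembles this mean is known exactly, and the formulas are short.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of a density matrix. Its von Neumann entropy and purity are $S_{\rm vN}=-\sum_i\lambda_i\ln\lambda_i$ and $S_{\rm P}=\sum_i\lambda_i^2$. Write $\psi_0$ for the digamma function and $\psi_k$ for its $k$-th derivative. For the Hilbert-Schmidt ensemble with subsystem dimensions $m\le n$, the average entropy is
\begin{equation}\label{eq:page}
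\psi_0(mn+1)-\psi_0(n)-\frac{m+1}{2n},
\end{equation}
as conjectured by Page~\cite{Page} and proved in~\cite{FK94,Ruiz}. For the Bures-Hall ensemble it is~\cite{SK,Wei}
\begin{equation}\label{eq:bh}
\psi_0\left(mn-\frac{m^2}{2}+1\right)-\psi_0\left(n+\frac12\right).
\end{equation}
Exact averages are also known for fermionic Gaussian states~\cite{BHK} and the Bogoliubov-Kubo-Mori ensemble~\cite{SW}. Recent work obtains such formulas from recurrences for spectral moments~\cite{WHW} and from difference equations in the dimension~\cite{HWWF}.

Building on the $\theta$-deformed Bures ensemble of Forrester and Li~\cite{FL}, Wei and Witte~\cite{WW} studied the quantum interpolating ensemble
\begin{equation}\label{eq:QI}
f(\bm\lambda)\propto\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\left(\lambda_i^\theta-\lambda_j^\theta\right)\prod_{i=1}^m\lambda_i^a,\qquad\theta>0,\quad a>-1.
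\end{equation}
It is the Bures-Hall ensemble for $\theta=1$, $a=n-m-\frac12$, and the Hilbert-Schmidt ensemble for $\theta=2$, $a=n-m$. They expressed both averages as sums of $m$ terms. For the entropy, each term contains six gamma functions and five digamma functions. At $\theta=1$ they reduced the sum to~\eqref{eq:bh}. At $\theta=2$, comparison with~\eqref{eq:page} gave them a summation identity, which they left without a direct proof.

Since the sum collapses at both ends of the interval $1\le\theta\le2$, one may hope that it collapses in between. For which parameters does it do so? When it does not, how close can a short formula come? To make these questions precise, fix $\theta$ and $a$, and put
\begin{equation}\label{eq:Em}
d=\frac m2(m\theta-\theta+2a+2),\qquad E_m=\psi_0(d+1)-\ES.
\end{equation}
The term $\psi_0(d+1)$ comes from the trace constraint and is the first term of both~\eqref{eq:page} and~\eqref{eq:bh}. By a \emph{closed form} we mean a finite sum of terms
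\begin{equation}\label{eq:cf}
r(m)\prod_j\left(\omega_j^{-\omega_jm}\,\Gamma(\omega_jm+\beta_j)\right)^{\epsilon_j}\prod_l\psi_{k_l}(\omega'_lm+\beta'_l),\qquad\sum_j\epsilon_j\omega_j=0.
\end{equation}
Here $r$ is rational, the products are finite or empty, $\epsilon_j=\pm1$, the slopes $\omega_j,\omega'_l$ are positive reals, and $\beta_j,\beta'_l$ are real. The condition on the slopes makes the gamma quotient grow like a power of $m$, as $4^{-m}\binom{2m}{m}$ does. All the data, including the number of terms, may depend on $\theta$ and $a$ in any way.

We show that, for every $a>-1$, the sequence $E_m$ has a closed form exactly when
\[
\theta\in\{2\}\cup\left\{1,\tfrac12,\tfrac13,\dots\right\}.
\]
Thus~\eqref{eq:bh} is the first member of an infinite family, Page's formula is an isolated case, and no ensemble with $1<\theta<2$ has a closed form. For irrational $\theta$, the sequence $E_m$ satisfies no linear recurrence with polynomial coefficients either. For $2/\theta\notin\mathbb N$ we prove a sharp lower bound on the error of any formula built from rational and polygamma functions. We also decide when the average purity is rational in $m$.

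The proofs continue $E_m$ analytically in the dimension and compare its behavior at $+\infty$ and at $-\infty$. Section~\ref{sec:dim} carries out this analysis, and Section~\ref{sec:app} draws the conclusions. The use of Carlson's theorem and the location of poles to exclude recurrences is known from the work of Bell, Gerhold, Klazar and Luca~\cite{BGKL}. We are not aware of an earlier impossibility result for the averages of~\eqref{eq:QI}.

\section{The Averages as Functions of the Dimension}\label{sec:dim}
Throughout, we use the abbreviations
\begin{equation}
\tau=\frac1\theta,\qquad c=\frac{a+1}{\theta},\qquad\alpha=2c-1,\qquad\Delta(z)=(z-c)(z+c-1).
\end{equation}
The dimension $m$ corresponds to $z=m+c$, where $\Delta(z)=m(m+\alpha)=2\tau d$. Note that $\Delta(z+1)=\Delta(z)+2z$ and $\Delta(1-z)=\Delta(z)$. We write $(x)_s=\Gamma(x+s)/\Gamma(x)$ and $\Gamma(x\pm u)=\Gamma(x+u)\Gamma(x-u)$.

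\subsection{General $\theta>0$ case}
Let $h$ be the density on $(0,\infty)^m$ obtained from~\eqref{eq:QI} by renaming $\lambda_i$ as $x_i$ and replacing the delta function by $\prod_ie^{-x_i}$. The moment relations of~\cite[Section 3.1]{WW} state that
\begin{equation}\label{eq:mom}
E_m=\frac1d\,\mathbb E_h\Big[\sum_ix_i\ln x_i\Big],\qquad\EP=\frac{\theta Y_m}{d+1},\quad\text{where}\quad Y_m=\frac1{\theta d}\,\mathbb E_h\Big[\sum_ix_i^2\Big].
\end{equation}
For a parameter $\sigma>0$, define
\begin{equation}\label{eq:Phi}
\Phi_z(u)=\frac{\Gamma(z-\frac\sigma2\pm u)\,\Gamma(c+\frac\sigma2\pm u)}{\Gamma(z+\frac\sigma2\pm u)\,\Gamma(c-\frac\sigma2\pm u)}.
\end{equation}
We take $\sigma=\tau$ in formulas about the entropy and $\sigma=2\tau$ in formulas about the purity. At $z=m+c$ this function is rational, with partial fraction expansion
\begin{equation}\label{eq:pf}
\Phi_{m+c}(u)=\prod_{j=0}^{m-1}\frac{u^2-(u_j-\sigma)^2}{u^2-u_j^2}=1+\sigma\Delta(m+c)\sum_{k=0}^{m-1}\frac{w_k(\sigma)}{u^2-u_k^2},\qquad u_k=c+k+\frac\sigma2.
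\end{equation}
Taking residues, and comparing coefficients of $u^{-2}$ at infinity, we find
\begin{equation}\label{eq:w}
w_k(\sigma)=\frac{2c+2k+\sigma}{m(m+\alpha)}\,\frac{(1+\sigma)_k(1-\sigma)_{m-1-k}}{k!\,(m-1-k)!}\,\frac{(2c+k)_m}{(2c+k+\sigma)_m},\qquad\sum_{k=0}^{m-1}w_k(\sigma)=1.
\end{equation}
Expansions of this type are familiar from Kerov's coordinates for strict partitions~\cite{Petrov}. We first rewrite the formulas of~\cite{WW} in terms of these weights.

\begin{lemma}\label{l:sum}
For all $m\ge1$,
\begin{equation}\label{eq:sums}
E_m=\sum_{k=0}^{m-1}w_k(\tau)\,\psi_0(\theta k+a+2),\qquad Y_m=\sum_{k=0}^{m-1}w_k(2\tau)\,(k+c+\tau).
\end{equation}
\end{lemma}
\begin{proof}
By Schur's identity, $\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}$ is the Pfaffian of the matrix $\big(\frac{x_i-x_j}{x_i+x_j}\big)$, bordered by ones if $m$ is odd. For independent gamma variables $x,y$ with shapes $\gamma,\gamma'$, the mean of $\frac{x-y}{x+y}$ is $\frac{\gamma-\gamma'}{\gamma+\gamma'}$. Integrating the Pfaffian term by term and using Schur's identity again gives
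\[
Z(\bm\gamma):=\int_{(0,\infty)^m}\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}\prod_ix_i^{\gamma_i-1}e^{-x_i}\dd x_i=\prod_i\Gamma(\gamma_i)\prod_{i<j}\frac{\gamma_i-\gamma_j}{\gamma_i+\gamma_j}.
\]
Index the variables by $0\le k<m$ and take $\gamma_k=\theta(c+k)$. Expanding the Vandermonde determinant in $h$ and using antisymmetry, we have for $s>0$
\[
\mathbb E_h\Big[\sum_ix_i^s\Big]=\sum_k\frac{Z(\bm\gamma+s\bm e_k)}{Z(\bm\gamma)}=\sum_k\frac{\Gamma(\gamma_k+s)}{\Gamma(\gamma_k)}\prod_{j\ne k}\frac{(\gamma_k+s-\gamma_j)(\gamma_k+\gamma_j)}{(\gamma_k-\gamma_j)(\gamma_k+s+\gamma_j)}.
\]
By~\eqref{eq:pf} with $\sigma=s\tau$, the last product equals $d\,w_k(s\tau)/\gamma_k$. Hence
\begin{equation}\label{eq:Ms}
\frac1d\,\mathbb E_h\Big[\sum_ix_i^s\Big]=\sum_kw_k(s\tau)\frac{\Gamma(\gamma_k+s)}{\Gamma(\gamma_k+1)}.
\end{equation}
Setting $s=2$ gives $Y_m$. Differentiating at $s=1$ gives $E_m$, because the derivatives of the weights sum to zero by~\eqref{eq:w}.
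\end{proof}

Our next aim is a first order difference equation for $E_m$. For an even function $G(t)$, define
\begin{equation}\label{eq:fun}
\langle G\rangle=2\tau\sideset{}{'}\sum_{0\le j\le(\theta-1)/2}G(t_j)+\int_{-\infty}^\infty\frac{\sin\pi\theta}{\cosh2\pi\theta v+\cos\pi\theta}\,G(\ii v)\dd v,\qquad t_j=\frac{\theta-1-2j}{2\theta}.
\end{equation}
The prime means that a term with $t_j=0$ is halved, and the integral is omitted for integer $\theta$. The nodes $t_j$ lie in $[0,\frac12)$. For real $s$ we have
\begin{equation}\label{eq:cosh}
\langle\cosh st\rangle=\frac{\tau\sinh(s/2)}{\sinh(\tau s/2)}.
\end{equation}
To see this, put $y=\tau s/2$ and apply $\sinh\theta y=2\cosh((\theta-1)y)\sinh y+\sinh((\theta-2)y)$ repeatedly, until $\theta$ is reduced to $\theta'\in(-1,1]$. If $\theta'\ne1$, finish with the classical Fourier integral
\[
\frac{\sinh\theta'y}{\sinh y}=\int_{-\infty}^{\infty}\frac{\sin\pi\theta'\,\cos2xy}{\cosh2\pi x+\cos\pi\theta'}\dd x.
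\]
The Taylor expansion and the Laplace transform of~\eqref{eq:cosh} give, for $x>\frac12$,
\begin{equation}\label{eq:chi}
\langle1\rangle=1,\qquad\langle t^2\rangle=\frac{1-\tau^2}{12},\qquad\Big\langle\frac{x}{x^2-t^2}\Big\rangle=\psi_0\Big(\theta x+\frac{1+\theta}2\Big)-\psi_0\Big(\theta x+\frac{1-\theta}2\Big).
\end{equation}
We apply this functional to
\begin{equation}\label{eq:G}
G_z(t)=\frac{\Gamma(z+\frac{1-\tau}2\pm t)}{\Gamma(z+\frac{1+\tau}2\pm t)}\,\Omega(t),\qquad\Omega(t)=\frac{\Gamma(c+\frac{1+\tau}2\pm t)}{\Gamma(c-\frac{1+\tau}2\pm t)}.
\end{equation}
The main part of $E_m$ will be the closed form
\begin{equation}\label{eq:P}
P(z)=\frac{\psi_0(z-c)+\psi_0(z+c-1)}2+\frac{z-\frac12+\mu}{2\Delta(z)}+C_\theta,
\end{equation}
where
\[
\mu=\frac{3\theta\alpha^2+4\tau-\theta}{12},\qquad C_\theta=\ln\theta+\frac{\psi_0(1+\tau)-\psi_0(2)}2.
\]

\begin{proposition}\label{p:diff}
For $m\ge1$ and $z=m+c$,
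\begin{equation}\label{eq:diff}
E_{m+1}-E_m=P(z+1)-P(z)+\frac{\theta z\,\langle G_z\rangle}{\Delta(z)\Delta(z+1)}.
\end{equation}
\end{proposition}
\begin{proof}
Write $\Delta=\Delta(z)$ and $\Delta_+=\Delta(z+1)$. The starting point is an identity of Wilf-Zeilberger type~\cite{WZ},
\begin{equation}\label{eq:wz}
u\left(\frac{\Phi_{z+1}(u)}{\Delta_+}-\frac{\Phi_z(u)}{\Delta}\right)=\frac{z}{\Delta\Delta_+}\left(G_z(u+\tfrac12)-G_z(u-\tfrac12)\right).
\end{equation}
To check it, divide by $\Phi_z(u)$ and insert
\[
\frac{\Phi_{z+1}(u)}{\Phi_z(u)}=1-\frac{2\tau z}{(z+\frac\tau2)^2-u^2},\qquad\frac{G_z(u\pm\frac12)}{\Phi_z(u)}=\frac{(z-\frac\tau2\pm u)(c+\frac\tau2\pm u)(c-1-\frac\tau2\mp u)}{z+\frac\tau2\pm u},
\]
with either all upper or all lower signs. Both sides become $-\frac{2zu}{\Delta\Delta_+}\big(1+\frac{\tau\Delta}{(z+\tau/2)^2-u^2}\big)$.

Put $y_k=u_k+\frac12$. At $z=m+c$ the function $G_z$ is rational:
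\begin{equation}\label{eq:Gpf}
G_z(t)=\frac{\prod_{k=0}^{m}\big((c+k-\frac{1+\tau}2)^2-t^2\big)}{\prod_{k=0}^{m-1}(y_k^2-t^2)}=-t^2+g-\sum_{k=0}^{m-1}\frac{2r_ky_k}{y_k^2-t^2}.
\end{equation}
Here $r_k$ is the residue at $y_k$, and the expansion at infinity gives $g=-\tau z^2+(1+\tau)(\alpha^2+\tau)/4$.

By~\eqref{eq:pf}, $w_k(\tau)$ is the residue of $2\theta u\Phi_z(u)/\Delta$ at $u_k$. Also $\theta k+a+2=\theta u_k+\frac12$. Multiply~\eqref{eq:wz} by $2\theta\psi_0(\theta u+\frac12)$ and add the residues at $u_0,\dots,u_m$. Using Lemma~\ref{l:sum}, and then~\eqref{eq:chi} and~\eqref{eq:Gpf}, we obtain
\[
E_{m+1}-E_m=\frac{2\theta z}{\Delta\Delta_+}\sum_{k=0}^{m-1}r_k\left(\psi_0(\theta u_k+\tfrac12)-\psi_0(\theta u_{k+1}+\tfrac12)\right)=\frac{\theta z}{\Delta\Delta_+}\left(\langle G_z\rangle+\langle t^2\rangle-g\right).
\]
Finally, $\theta(\langle t^2\rangle-g)=z^2-(\alpha^2+1)/4-\mu$, while~\eqref{eq:P} gives
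\begin{equation}\label{eq:dP}
P(z+1)-P(z)=\frac{z-\frac12-\mu}{2\Delta}+\frac{z+\frac12+\mu}{2\Delta_+}=\frac{z}{\Delta\Delta_+}\left(z^2-\frac{\alpha^2+1}4-\mu\right).
\end{equation}
This proves~\eqref{eq:diff}.
\end{proof}

We now let the dimension be complex. For large $\Re z$ and any $b>0$, define
\begin{align}
E(z)&=\psi_0(\theta b+\tfrac12)+\int_0^\infty v\tanh(\pi\theta v)\left(\frac1{v^2+b^2}-\frac{1-\Phi_z(\ii v)}{\sigma\Delta(z)}\right)\dd v,&\sigma&=\tau,\label{eq:Ez}\\
Y(z)&=\frac2\pi\int_0^\infty\left(1-v^2\,\frac{1-\Phi_z(\ii v)}{\sigma\Delta(z)}\right)\dd v,&\sigma&=2\tau.\label{eq:Yz}
\end{align}

\begin{lemma}\label{l:int}
The functions $E$ and $Y$ are analytic and of polynomial growth in a right half-plane, and $E$ does not depend on $b$. For large $m$ they take the values $E_m$ and $Y_m$ at $z=m+c$. For fixed $z_0\in\mathbb C$,
\begin{equation}\label{eq:lim}
E(z_0+N)=\ln N+C_\theta+o(1),\qquad N\to+\infty.
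\end{equation}
\end{lemma}
\begin{proof}
We use the expansion~\cite[\S5.11(iii)]{DLMF}
\begin{equation}\label{eq:stir}
\frac{\Gamma(y+\frac{1-\sigma}2)}{\Gamma(y+\frac{1+\sigma}2)}\sim y^{-\sigma}\left(1+c_1y^{-2}+c_2y^{-4}+\cdots\right),\qquad|\arg y|\le\frac{3\pi}4.
\end{equation}
Taking $y=z-\frac12\pm\ii v$ and $y=c-\frac12\pm\ii v$ gives, for large $\Re z$,
\begin{equation}\label{eq:bd}
|\Phi_z(\ii v)|\le C\Big(\frac{1+v}{\Re z}\Big)^{2\sigma}\quad(v\ge0),\qquad\Phi_z(\ii v)=1-\frac{\sigma\Delta(z)}{v^2}+O\Big(\frac{|z|^4}{v^4}\Big)\quad(v\ge2|z|).
\end{equation}
Convergence, analyticity and polynomial growth follow.

Binet's formula and the duplication formula give
\[
\psi_0(x+\tfrac12)=\ln x+\int_0^\infty\frac{y\,(1-\tanh\pi y)}{y^2+x^2}\dd y,\qquad x>0.
\]
Consequently, for $u>0$,
\[
\psi_0(\theta u+\tfrac12)-\psi_0(\theta b+\tfrac12)=\int_0^\infty v\tanh(\pi\theta v)\Big(\frac1{v^2+b^2}-\frac1{v^2+u^2}\Big)\dd v,
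\]
so $E$ is independent of $b$. We also have $u=\frac2\pi\int_0^\infty\big(1-\frac{v^2}{v^2+u^2}\big)\dd v$. Set $u=u_k$ in these two identities and sum with the weights $w_k$. By~\eqref{eq:pf} and Lemma~\ref{l:sum}, this gives the stated values.

For~\eqref{eq:lim}, take $b=N$ and $v=N\xi$. By~\eqref{eq:stir}, $\Phi_{z_0+N}(\ii N\xi)\to y^\tau$, where $y=\xi^2/(1+\xi^2)$. The bounds~\eqref{eq:bd} permit dominated convergence, so the integral in~\eqref{eq:Ez} tends to
\[
\frac12\int_0^1\frac{1-y-\theta(1-y^\tau)}{(1-y)^2}\dd y=\frac12\left(\theta-1+\int_0^1\frac{1-y^{\tau-1}}{1-y}\dd y\right)=\frac{\psi_0(1+\tau)-\psi_0(2)}2.\qedhere
\]
\end{proof}

The constant $C_\theta$ agrees with the value predicted by the Raney limit density recalled in~\cite{FL}. The next result describes all the corrections to this limit.

\begin{proposition}\label{p:plus}
For all $m\ge1$,
\begin{equation}\label{eq:R}
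R_m:=P(m+c)-E_m=\sum_{z\in m+c+\mathbb N_0}\frac{\theta z\,\langle G_z\rangle}{\Delta(z)\Delta(z+1)}.
\end{equation}
As $m\to\infty$, $R_m$ has an asymptotic expansion in the powers $m^{-2-2\tau-k}$, $k\in\mathbb N_0$. If there is a least integer $\nu\ge0$ with $\langle t^{2\nu}\Omega\rangle\ne0$, then
\begin{equation}\label{eq:kappa}
R_m\sim\kappa\,m^{-\beta},\qquad\beta=2+2\tau+2\nu,\qquad\kappa=\frac{\theta\,(\tau)_\nu}{\beta\,\nu!}\langle t^{2\nu}\Omega\rangle.
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:lim}, $R_m\to0$, so~\eqref{eq:R} follows by summing~\eqref{eq:diff}. For real $z\to\infty$ and $|t|\le z/2$, the expansion~\eqref{eq:stir} with $y=z\pm t$ gives
\[
\frac{\Gamma(z+\frac{1-\tau}2\pm t)}{\Gamma(z+\frac{1+\tau}2\pm t)}=\sum_{l<L}p_l(t^2)\,z^{-2\tau-2l}+O\left((1+|t|)^{2L}z^{-2\tau-2L}\right).
\]
Here $p_l$ is a polynomial of degree $l$. Its leading coefficient comes from $(z^2-t^2)^{-\tau}$ and equals $(\tau)_l/l!$. The range $|v|>z/2$ contributes an exponentially small amount to~\eqref{eq:fun}. Hence $\langle G_z\rangle\sim\sum_l\langle p_l(t^2)\Omega\rangle z^{-2\tau-2l}$.The summand in~\eqref{eq:R} therefore has an expansion in the powers $z^{-3-2\tau-k}$. When $\nu$ exists, its leading term is $\beta\kappa z^{-\beta-1}$. Euler-Maclaurin summation completes the proof.
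\end{proof}

To reach negative dimensions, put $\eta_j=\frac\sigma2-z-j$ and
\begin{equation}\label{eq:rho}
\varrho_\sigma(z)=\frac{\sin2\pi z\,\sin\pi(z+c-\sigma)}{\sin\pi(2z-\sigma)\,\sin\pi(z+c)},\qquad H_j(z)=\frac{(c-z-j)_\sigma(1-c-z-j)_\sigma}{(1-2z-j)_\sigma}.
\end{equation}
The second estimate in~\eqref{eq:bd} holds with error $O(v^{-4})$ as $v\to\infty$, locally uniformly in $z\in\mathbb C$. So the right sides of~\eqref{eq:Ez} and~\eqref{eq:Yz} are analytic wherever $\Re z\notin\frac\sigma2+\mathbb Z$ and $\Delta(z)\ne0$. Denote them there by $E^*(z)$ and $Y^*(z)$.

\begin{lemma}\label{l:cont}
The functions $E$ and $Y$ continue analytically to $\Im z>0$. For $\Re z\notin\frac\sigma2+\mathbb Z$, the continuations are
\begin{align}
E(z)&=E^*(z)-\frac{2\pi\varrho_\sigma(z)}{\Gamma(1+\sigma)\Delta(z)}\sum_j\frac{(1-\sigma)_j}{j!}\cot(\pi\theta(z+j))\,\eta_jH_j(z),&\sigma&=\tau,\label{eq:Ec}\\
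Y(z)&=Y^*(z)-\frac{4\varrho_\sigma(z)}{\Gamma(1+\sigma)\Delta(z)}\sum_j\frac{(1-\sigma)_j}{j!}\,\eta_j^2H_j(z),&\sigma&=2\tau,\label{eq:Yc}
\end{align}
where the sums run over the $j\ge0$ with $\Re\eta_j>0$. For fixed $z_0$ with $\Re z_0\notin\frac\sigma2+\mathbb Z$, and $z=z_0-N$ with integer $N\to\infty$,
\begin{equation}\label{eq:refl}
E^*(z)=E(1-z)+O(N^{-2}),\qquad Y^*(z)=Y(1-z)+O(N^{-2}).
\end{equation}
\end{lemma}
\begin{proof}
Extend the integrals to the whole line by evenness and put $u=\ii v$. With respect to $\mathrm du/2\pi\ii$, the terms containing $\Phi_z$ are
\[
-\frac{\pi}{\sigma\Delta(z)}\,u\tan(\pi\theta u)\Phi_z(u)\qquad\text{and}\qquad-\frac2{\sigma\Delta(z)}\,u^2\Phi_z(u).
\]
The only poles that move with $z$ are $\pm\eta_j$, $j\ge0$. For $\Im z>0$ they meet neither each other nor the fixed poles of these terms, which are real. As $z$ moves left, $\eta_j$ crosses the contour from left to right and $-\eta_j$ crosses it from right to left. By evenness, each crossing adds twice the residue at $\eta_j$. We compute
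\begin{align*}
\operatorname*{Res}_{u=\eta_j}\Phi_z(u)&=\frac{(-1)^j}{j!\,\Gamma(\sigma-j)}\,\frac{\Gamma(2z-\sigma+j)}{\Gamma(2z+j)}\,\frac{\Gamma(c+\sigma-z-j)\,\Gamma(c+z+j)}{\Gamma(c-z-j)\,\Gamma(c+z-\sigma+j)}\\
&=\frac{\varrho_\sigma(z)}{\Gamma(\sigma)}\,\frac{(1-\sigma)_j}{j!}\,H_j(z),
\end{align*}
using the reflection formula in the second step. For $\sigma=\tau$ we have $\tan\pi\theta\eta_j=\cot\pi\theta(z+j)$. This proves~\eqref{eq:Ec} and~\eqref{eq:Yc}.

The reflection formula also gives
\[
\Phi_z(\ii v)=\Phi_{1-z}(\ii v)\,\frac{\cosh2\pi v-\cos\pi(2z+\sigma)}{\cosh2\pi v-\cos\pi(2z-\sigma)}.
\]
For $z=z_0-N$, the last factor is independent of $N$ and equals $1+O(e^{-2\pi v})$ on $v\ge0$. Now~\eqref{eq:refl} follows from $\Delta(1-z)=\Delta(z)\sim N^2$ and the first bound in~\eqref{eq:bd}.
\end{proof}

For irrational $\theta$, the continuation has a two-parameter family of singularities.

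\begin{proposition}\label{p:irr}
Let $\theta$ be irrational. There is $l_0$ such that, for all integers $k\ge0$ and $l\ge l_0$, we have $|E(z)|\to\infty$ as $z\to-k-l\tau$ from the upper half-plane.
\end{proposition}
\begin{proof}
Let $z_*=-k-l\tau$. Each of the numbers $2z_*$, $2z_*-\tau$, $z_*\pm c$ and $z_*\pm c-\tau$ is an integer for at most one value of $l$. Choose $l_0\ge1$ larger than all such values. Then $E^*$ is analytic at $z_*$, and $\varrho_\tau$, $\Delta$, $\eta_j$ and $H_j$ are finite and nonzero there. Also $(1-\tau)_j\ne0$.

The factor $\cot\pi\theta(z+j)$ has a pole at $z_*$ only for $j=k$. That term is present in~\eqref{eq:Ec}, since $\eta_k=(l+\frac12)\tau>0$ at $z_*$.
\end{proof}

\subsection{Rational $\theta$ case}
For rational $\theta$ the points $-k-l\tau$ lie in a single arithmetic progression, and counting them gives no obstruction. Instead we evaluate the sum in~\eqref{eq:Ec} asymptotically. Let
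\[
\Sigma_\sigma=\left\{z_0:\ \Im z_0>0,\ \ 0<\Re(\tfrac\sigma2-z_0)<1\right\}.
\]
For $z_0\in\Sigma_\sigma$ and $z=z_0-N$, the sums in Lemma~\ref{l:cont} run over $0\le j\le N$. The following lemma makes no assumption on $\theta$, and will also be used for the purity.

\begin{lemma}\label{l:asym}
Let $\sigma\notin\mathbb N$, $r\in\{1,2\}$, $z_0\in\Sigma_\sigma$ and $z=z_0-N$. Let $(\xi_j)$ be a fixed periodic sequence with mean $\bar\xi$, and put $b_j=\xi_j(1-\sigma)_j/j!$. As $N\to\infty$,
\begin{equation}\label{eq:asym}
\sum_{j=0}^Nb_j\,\eta_j^rH_j(z)=\bar\xi\,\frac{\Gamma(\sigma+\frac{r+1}2)}{2\,\Gamma(\frac{r+3}2)}\,N^{r+1}+\sum_{0\le k<\sigma-1}A_kN^{r+\sigma-k}+o(N^{r+1}),
\end{equation}
with constants $A_k$. If $\sigma>1$, then $A_0=2^{-\sigma}\sum_{j\ge0}b_j$. If $(\xi_j)$ is constant, all $A_k$ vanish.
\end{lemma}
\begin{proof}
Write $\xi_j=\sum_\zeta\hat\xi_\zeta\zeta^j$, a finite sum over roots of unity with $\hat\xi_1=\bar\xi$. Then
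\[
b(x):=\sum_jb_jx^j=\sum_\zeta\hat\xi_\zeta(1-\zeta x)^{\sigma-1}.
\]
Let $K=\lceil\sigma\rceil$. Let $T(x)=\sum_{j<K}T_jx^j$ be the Taylor polynomial of degree $K-1$ at $x=1$ of the terms with $\zeta\ne1$. Put
\[
(1-x)^{-K}(b(x)-T(x))=\sum_jB_jx^j.
\]
This function is $\bar\xi(1-x)^{\sigma-1-K}$ plus a function that is regular at $1$ and has singularities of type $(1-\zeta x)^{\sigma-1}$ elsewhere on the unit circle. By singularity analysis~\cite[Chapter VI]{FS}, the coefficients of the latter are $O(j^{-\sigma})$. So
\begin{equation}\label{eq:Bj}
B_j=\left(\frac{\bar\xi}{\Gamma(K+1-\sigma)}+o(1)\right)j^{K-\sigma}.
\end{equation}

Let $f_N(j)=\eta_j^rH_j(z)$ for $j\le N$, and $f_N(j)=0$ for $j>N$. With $\nabla f(j)=f(j)-f(j+1)$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_jb_jf_N(j)=\sum_{j<K}T_jf_N(j)+\sum_{j=0}^NB_j\nabla^Kf_N(j).
\end{equation}
For fixed $j$, $f_N(j)$ has an expansion in the powers $N^{r+\sigma-k}$ with leading coefficient $2^{-\sigma}$. So the first sum on the right produces the terms $A_k$, with $A_0=2^{-\sigma}T(1)$. If $\sigma>1$, then $T(1)=b(1)$. If $(\xi_j)$ is constant, then $T=0$.

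For the second sum, write $f_N(j)=U(2N-j)V(N-j)$, where
\[
U(l)=\frac1{(1-2z_0+l)_\sigma},\qquad V(l)=(\tfrac\sigma2-z_0+l)^r(c-z_0+l)_\sigma(1-c-z_0+l)_\sigma
\]
for $l\ge0$, and $V(l)=0$ for $l<0$. These sequences have complete expansions beginning with $l^{-\sigma}$ and $l^{r+2\sigma}$, which may be differenced term by term. Since $K<r+2\sigma$, the Leibniz rule gives, uniformly for $0\le j\le N$,
\[
\nabla^Kf_N(j)=N^{r+\sigma-K}\left((-1)^K\phi_\sigma^{(K)}(j/N)+o(1)\right),\qquad\phi_s(x)=(2-x)^{-s}(1-x)^{r+2\sigma}.
\]
By~\eqref{eq:Bj}, the second sum in~\eqref{eq:parts}, divided by $N^{r+1}$, converges as a Riemann sum to $\bar\xi I(\sigma)$, where
\[
I(s)=\frac{(-1)^K}{\Gamma(K+1-s)}\int_0^1x^{K-s}\phi_s^{(K)}(x)\dd x.
\]
The function $I$ is analytic for $s<K+1$. For $s<1$, integrating by parts $K$ times and substituting $y=(1-x)^2$ gives
\[
I(s)=\frac1{2\Gamma(1-s)}\int_0^1(1-y)^{-s}y^{\sigma+(r-1)/2}\dd y=\frac{\Gamma(\sigma+\frac{r+1}2)}{2\,\Gamma(\sigma-s+\frac{r+3}2)}.
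\]
Continuing to $s=\sigma$ proves~\eqref{eq:asym}.
\end{proof}

\begin{proposition}\label{p:minus}
Let $\theta=p/q$ in lowest terms with $p\ge2$, and let $z_0\in\Sigma_\tau$. As $N\to\infty$ through multiples of $q$,
\begin{equation}\label{eq:minus}
P(z_0-N)-E(z_0-N)=D(z_0)+\sum_{0\le k<\tau-1}D_k(z_0)N^{\tau-1-k}+o(1),
\end{equation}
where
\begin{equation}\label{eq:D}
D(z)=\pi\varrho_\tau(z)\cot\pi pz-\frac\pi2\left(\cot\pi(z-c)+\cot\pi(z+c)\right).
\end{equation}
If $p\ge3$, then $D$ does not vanish identically on $\Sigma_\tau$. If $\theta<1$, then $D_0$ does not vanish identically on $\Sigma_\tau$.
\end{proposition}
\begin{proof}
Since $q$ divides $N$, the cotangent in~\eqref{eq:Ec} equals $\xi_j=\cot\pi\theta(z_0+j)$. This sequence has period $q$ and mean $\cot\pi pz_0$. Apply Lemma~\ref{l:asym} with $r=1$ and $\sigma=\tau\notin\mathbb N$. Together with~\eqref{eq:refl} and~\eqref{eq:lim}, it gives
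\[
E(z_0-N)=\ln N+C_\theta-\pi\varrho_\tau(z_0)\cot\pi pz_0-\sum_{0\le k<\tau-1}D_k(z_0)N^{\tau-1-k}+o(1)
\]
for some coefficients $D_k$. On the other hand, $\psi_0(x)=\psi_0(1-x)-\pi\cot\pi x$ yields
\[
P(z_0-N)=\ln N+C_\theta-\frac\pi2\left(\cot\pi(z_0-c)+\cot\pi(z_0+c)\right)+o(1).
\]
Subtracting proves~\eqref{eq:minus}.

Suppose $D$ vanishes on $\Sigma_\tau$. Then it vanishes everywhere, and clearing denominators gives
\[
2\sin\pi(z+c-\tau)\,\sin\pi(z-c)\,\cos\pi pz=\sin\pi(2z-\tau)\,\sin\pi pz.
\]
So $\sin\pi(z+c-\tau)\sin\pi(z-c)$ vanishes at $z=0,\frac1p,\dots,\frac{p-1}p$. This product has at most two zeros modulo $1$, and hence $p\le2$.

If $\theta<1$, the value of $A_0$ and the Fourier series of the cotangent give
\[
D_0(z_0)=\frac{2^{1-\tau}\pi\varrho_\tau(z_0)}{\Gamma(1+\tau)}\sum_{j\ge0}\frac{(1-\tau)_j}{j!}\,\xi_j=-\frac{2^{2-\tau}\pi\ii\,\varrho_\tau(z_0)}{\Gamma(1+\tau)}\sum_{l\ge1}\left(1-e^{2\pi\ii l\theta}\right)^{\tau-1}e^{2\pi\ii l\theta z_0}.
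\]
The coefficient with $l=1$ is nonzero, so $D_0(z_0)\ne0$ when $\Im z_0$ is large.
\end{proof}

\section{Applications to Entanglement Entropies}\label{sec:app}
We first record the properties shared by all closed forms. We then compare them with the results of Section~\ref{sec:dim}, for the von Neumann entropy and for the purity in turn.

\subsection{Properties of closed forms}
Two classical uniqueness theorems are needed. By Carlson's theorem~\cite{Boas}, a function that is analytic and of polynomial growth in a right half-plane is zero if it vanishes on an increasing real arithmetic progression. By Watson's theorem~\cite{Balser}, a function that is analytic in a sector at infinity of opening greater than $\pi$ is zero if it has the zero series as its Gevrey-1 asymptotic expansion there.

Regard closed forms as functions of the complex variable $z=m+c$; the shift does not change the class. By Stirling's formula, the gamma quotient in~\eqref{eq:cf} grows like $z^\rho$ with $\rho=\sum_j\epsilon_j(\beta_j-\frac12)$. For $\rho\in\mathbb R/\mathbb Z$, let $\mathcal C_\rho$ be the set of finite sums of terms whose exponent is congruent to $\rho$.

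\begin{lemma}\label{l:cf}
Let $F$ be a closed form.
\begin{enumerate}
\item[(i)] $F$ is meromorphic in $\mathbb C$, is analytic and of polynomial growth in a right half-plane, and has $O(L)$ poles in $[-L,0]$.
\item[(ii)] If $F(m+c)$ has an asymptotic expansion in powers of $m$ whose exponents are all congruent to $\rho$ modulo $1$, then $F\in\mathcal C_\rho$.
\item[(iii)] Let $F\in\mathcal C_\rho$, $\Im z_0>0$ and $q\in\mathbb N$. Suppose that $F(z_0-N)=\sum_sa_sN^s+o(1)$ as $N\to\infty$ through multiples of $q$, with finitely many distinct exponents $s\ge0$. Then $a_s=0$ whenever $s\not\equiv\rho$ modulo $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Stirling's formula and the location of the poles of $\Gamma$ and $\psi_k$.

For (ii), recall that Stirling's series is a Gevrey-1 expansion in every sector $|\arg z|\le\pi-\varepsilon$. This property is preserved by sums, products, exponentials, differentiation, and the substitutions $z\mapsto\omega z+\beta$ with $\omega>0$~\cite{Balser}. Collect the terms of $F$ whose exponent lies in a given class $\rho'$. Their sum has the form $z^{s}\sum_j(\ln z)^jF_j(z)$, where $s\equiv\rho'$ and each $F_j$ has a Gevrey-1 expansion in $1/z$ for $|\arg z|\le3\pi/4$. If $\rho'\not\equiv\rho$, uniqueness of asymptotic expansions along $z=m+c$ forces all these series to vanish. By Watson's theorem each $F_j$ is zero, so these terms can be dropped.

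For (iii), apply the reflection formulas to every gamma and polygamma factor. This gives a finite sum
\[
F(z)=\sum_lW_l(z)F_l(-z),
\]
where each $W_l$ is a polynomial in functions $\cos\pi(\omega z+\beta)$ and $(\sin\pi(\omega z+\beta))^{\pm1}$. Reflection replaces $(\epsilon_j,\beta_j)$ by $(-\epsilon_j,1-\beta_j)$, which preserves the exponent. So each $F_l$ lies in $\mathcal C_\rho$.

Since $\Im z_0>0$, the sequences $N\mapsto W_l(z_0-N)$ are almost periodic. Hence $F(z_0-N)$ has an expansion in the functions $N^s(\ln N)^j$, $s\equiv\rho$, with almost periodic coefficients. Subtract $\sum_sa_sN^s$ and restrict to multiples of $q$. We obtain a finite sum of terms $A_{s,j}(N)N^s(\ln N)^j$, with $s\ge0$ and $A_{s,j}$ almost periodic, which tends to zero. The coefficient of the fastest growing term must tend to zero. An almost periodic sequence that tends to zero is identically zero, so by induction all the coefficients vanish. For $s\not\equiv\rho$, the coefficient of $N^s$ is $-a_s$.
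\end{proof}

\subsection{Average von Neumann entropy}
Our main result is the following classification.

\begin{theorem}\label{t:main}
Let $\theta>0$ and $a>-1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $E_m$ equals a closed form for all large $m$.
\item[(b)] $E_m$ equals a closed form for all $m$ in some infinite arithmetic progression.
\item[(c)] $\theta=2$ or $1/\theta\in\mathbb N$.
\end{enumerate}
For $\theta=2$, the average entropy is~\eqref{eq:page} with $n=m+a$. For $\theta=1/q$ and $m\ge q$,
\begin{equation}\label{eq:1q}
E_m=\sum_{l=0}^{q-1}(-1)^l\binom{q-1}l\frac{(2m+\alpha+q-1-2l)\,(m-l)_q\,(m+\alpha-l)_q}{q!\,m(m+\alpha)\,(2m+\alpha-l)_q}\,\psi_0\Big(a+2+\frac{m-1-l}q\Big).
\end{equation}
\end{theorem}

We comment on the solvable cases before giving the proof.

\begin{remark}
For $q=1$, formula~\eqref{eq:1q} reads $E_m=\psi_0(m+a+1)$, which is the Bures-Hall result~\eqref{eq:bh}. The next member of the family, $\theta=\frac12$, is
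\[
E_m=\frac{(m+1)(m+4a+4)}{2(2m+4a+3)}\,\psi_0\Big(a+\frac{m+3}2\Big)-\frac{(m-1)(m+4a+2)}{2(2m+4a+3)}\,\psi_0\Big(a+\frac{m+2}2\Big).
\]
\end{remark}

\begin{remark}
The sum for $E_m$ in~\cite{WW} coincides term by term with the derivative of~\eqref{eq:Ms} at $s=1$. The identity $\sum_kw_k(\sigma)=1$ removes four of its five digamma functions. At $\theta=2$, the argument below evaluates the remaining sum by the telescoping identity~\eqref{eq:wz}, without assuming Page's formula. This gives a direct proof of the summation identity in~\cite[Section 3.2]{WW}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first show that (c) implies (a). If $\tau=q\in\mathbb N$, the factor $(1-q)_{m-1-k}$ in~\eqref{eq:w} vanishes for $k<m-q$. In the remaining terms put $k=m-1-l$ and use
\[
\frac{(1+q)_k}{k!}=\frac{(k+1)_q}{q!},\qquad\frac{(2c+k)_m}{(2c+k+q)_m}=\frac{(2c+k)_q}{(2c+k+m)_q}.
\]
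Lemma~\ref{l:sum} then becomes~\eqref{eq:1q}.

If $\theta=2$, then $\alpha=a$, $\mu=a^2/2$ and $\langle G_z\rangle=G_z(\frac14)=a(a^2-1)/(8z)$. With $n=m+a$, equations~\eqref{eq:diff} and~\eqref{eq:dP} give
\[
E_{m+1}-E_m=\frac{z^3-\frac14(3a^2+1)z+\frac14a(a^2-1)}{m(m+1)n(n+1)}=\frac{3n-m+1}{2n(n+1)}.
\]
The sequence $\psi_0(n)+(m+1)/(2n)$ has the same differences and the same initial value $E_1=\psi_0(a+2)$. So it equals $E_m$.

Clearly (a) implies (b). Now assume (b). By Lemma~\ref{l:int}, Lemma~\ref{l:cf}(i) and Carlson's theorem, $E(z)$ equals the closed form in a right half-plane, and therefore also in the upper half-plane.

If $\theta$ were irrational, Proposition~\ref{p:irr} would give this closed form a pole at each of the distinct points $-k-l\tau$ with $k\ge0$ and $l\ge l_0$. Asymptotically $\theta L^2/2$ of these lie in $[-L,0]$, contrary to Lemma~\ref{l:cf}(i). So $\theta=p/q$ in lowest terms. If $p=1$, then (c) holds.

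Let $p\ge2$. The function $P-E$ is a closed form. By Proposition~\ref{p:plus} and Lemma~\ref{l:cf}(ii), it belongs to $\mathcal C_{-2\tau}$. By Lemma~\ref{l:cf}(iii), every power of $N$ that occurs in~\eqref{eq:minus} with a nonzero coefficient has exponent congruent to $-2\tau$ modulo $1$. There are two cases to exclude.
\begin{itemize}
\item If $p\ge3$, then $2\tau\notin\mathbb Z$. But Proposition~\ref{p:minus} provides a $z_0$ for which $N^0$ occurs.
\item If $p=2$ and $q\ge3$, then $2\tau\in\mathbb Z$. But Proposition~\ref{p:minus} provides a $z_0$ for which the half-integer power $N^{\tau-1}$ occurs.
\end{itemize}
Only $\theta=2$ remains.
\end{proof}

A linear recurrence is a weaker kind of finite description. It exists for a larger set of parameters.

\begin{theorem}\label{t:rec}
Let $\theta>0$ and $a>-1$. There are polynomials $Q_0,\dots,Q_r$, not all zero, such that $\sum_{j=0}^rQ_j(m)E_{m+j}=0$ for all large $m$ if and only if $\theta$ is rational.
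\end{theorem}
\begin{proof}
Sequences with such a recurrence are called P-recursive. Let $\theta=p/q$. The sequence $\psi_0(\theta k+a+2)$ is P-recursive, since replacing $k$ by $k+q$ changes it by a rational function of $k$. By~\eqref{eq:w} and~\eqref{eq:sums},
\[
E_m=f_1(m)\sum_{k=0}^{m-1}f_2(k)f_3(m-1-k)f_4(m+k)
\]
with P-recursive sequences $f_1,\dots,f_4$. Every sum of this form is P-recursive, by the closure properties of D-finite series~\cite{Lip}.

Conversely, a recurrence for $E_m$ extends to $E(z)$ by Carlson's theorem. Solving for its lowest term continues $E$ meromorphically to $\mathbb C$, with poles in finitely many classes modulo $1$. For irrational $\theta$, the points $-l\tau$ of Proposition~\ref{p:irr} lie in infinitely many classes.
\end{proof}

We next ask how accurate a short formula can be. Call $F(m)$ a \emph{polygamma expression} if it is a polynomial, with coefficients rational in $m$, in finitely many functions $\psi_k(Q(m))$. Each $Q$ may be any real polynomial with positive leading coefficient. Examples are~\eqref{eq:page} and~\eqref{eq:bh} with $n-m$ fixed, and
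\begin{equation}\label{eq:F0}
F_0(m)=\psi_0(d+1)-\frac{\psi_0(m)+\psi_0(m+\alpha)}2-\frac{2m+\alpha+2\mu}{4m(m+\alpha)}-C_\theta.
\end{equation}

\begin{theorem}\label{t:lb}
Let $\theta>0$ with $2/\theta\notin\mathbb N$, and let $a>-1$. The integer $\nu$ of Proposition~\ref{p:plus} exists and satisfies $\nu\le(\theta+1)/2$. With $\beta=2+2/\theta+2\nu$ and $\kappa\ne0$ as in~\eqref{eq:kappa}, every polygamma expression $F$ satisfies
\begin{equation}\label{eq:lb}
\liminf_{m\to\infty}\,m^\beta\left|\ES-F(m)\right|\ge|\kappa|.
\end{equation}
For $F=F_0$, the limit exists and equals $|\kappa|$. For each such $\theta$ we have $\nu=0$ for all but finitely many $a$. In particular $\nu=0$ if $\theta<1$, or if $1<\theta<2$ and $0\le a\le\theta-1$.
\end{theorem}
\begin{proof}
The function $\Omega$ is finite at the nodes $t_j$, and $\Omega(\ii v)>0$ for $v\ne0$. Suppose $\theta\notin\mathbb N$. The polynomial $\prod_j(t_j^2-t^2)$ vanishes at all nodes and is positive on the imaginary axis. The density in~\eqref{eq:fun} has constant sign, so $\langle\Omega\prod_j(t_j^2-t^2)\rangle\ne0$.

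Suppose instead that $\theta\in\mathbb N$, so that $\theta\ge3$ and there are at least two nodes. A zero of $\Omega$ satisfies $\pm t\equiv c-\frac{1+\tau}2$ modulo $1$, so $\Omega$ has at most one zero in $[0,\frac12)$. Choose a node $t_i$ with $\Omega(t_i)\ne0$. Then $\langle\Omega\prod_{j\ne i}(t_j^2-t^2)\rangle\ne0$. In both cases $\nu$ is at most the number of nodes, which is $\lfloor(\theta+1)/2\rfloor$.

Since $F_0(m)=\psi_0(d+1)-P(m+c)$, Proposition~\ref{p:plus} gives
\[
\ES-F_0(m)=R_m\sim\kappa m^{-\beta}.
\]
The polygamma expression $F-F_0$ has an asymptotic expansion in the functions $m^k(\ln m)^j$ with integer $k$. As $\beta$ is not an integer, $m^\beta|F-F_0|$ tends either to $0$ or to $\infty$. This proves~\eqref{eq:lb}.

As a function of $c$, the number $\langle\Omega\rangle$ is real analytic for $c>-\tau/2$. By dominated convergence and $\langle1\rangle=1$, it is asymptotic to $c^{2+2\tau}$ as $c\to\infty$. It therefore has finitely many zeros with $c>0$. If $\theta<1$, there are no nodes, so $\nu=0$. If $1<\theta<2$, the density in~\eqref{eq:fun} is negative and the only node is $t_0=(1-\tau)/2$. There
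\[
\Omega(t_0)=c(c-1)(c-\tau)\frac{\Gamma(c+\tau)}{\Gamma(c+1-\tau)},
\]
which is nonpositive for $\tau\le c\le1$, that is, for $0\le a\le\theta-1$. So $\langle\Omega\rangle<0$ in this range.
\end{proof}

\subsection{Average purity}
The average purity is a rational function of the dimensions for both the Hilbert-Schmidt ensemble~\cite{Lubkin} and the Bures-Hall ensemble~\cite{SK,Wei}. Wei and Witte recovered these formulas by noticing that their sum truncates. Truncation turns out to be the only source of rational formulas.

\begin{theorem}\label{t:pur}
Let $\theta>0$ and $a>-1$. The average $\EP$ equals a rational function of $m$ for all large $m$ if and only if $2/\theta\in\mathbb N$.
\end{theorem}

\begin{remark}
In contrast with Theorem~\ref{t:main}, gamma quotients do give further formulas here. For $a=\theta/2$ and every $\theta>0$,
\begin{equation}\label{eq:prod}
\EP=\frac{\theta+4}{\theta m^2+2m+2}\,\frac{(5/2)_{m-1}\,(1+2/\theta)_{m-1}}{m!\,(1/2+2/\theta)_{m-1}}.
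\end{equation}
This line of parameters passes through both standard ensembles with $n=m+1$. To prove~\eqref{eq:prod}, let $\sigma=2\tau$ be a non-integer; the other values follow by continuity. Then $2c=1+\sigma$, and Lemma~\ref{l:sum} reads
\[
Y_m=(\sigma+\tfrac12)\,w_0(\sigma)\,{}_5F_4\left(\begin{matrix}1+2\sigma,\ \sigma+\frac32,\ \sigma+\frac32,\ 1+\sigma+m,\ 1-m\\ \sigma+\frac12,\ \sigma+\frac12,\ 1+\sigma-m,\ 1+2\sigma+m\end{matrix};1\right).
\]
By the Rogers-Dougall very-well-poised sum~\cite[\S16.4(ii)]{DLMF}, the series equals
\[
\frac{(2+2\sigma)_{m-1}(5/2)_{m-1}}{(1-\sigma)_{m-1}(\sigma+1/2)_{m-1}}.
\]
Inserting~\eqref{eq:w} and~\eqref{eq:mom} gives~\eqref{eq:prod}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:pur}]
Let $\sigma=2\tau$. By~\eqref{eq:mom} it suffices to consider $Y_m$. If $\sigma\in\mathbb N$, only the last $\sigma$ weights in~\eqref{eq:sums} are nonzero. Each is rational in $m$, as in the derivation of~\eqref{eq:1q}.

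Let $\sigma\notin\mathbb N$ and $z_0\in\Sigma_\sigma$. Lemma~\ref{l:cont} and Lemma~\ref{l:asym}, with $r=2$ and $\xi_j=1$, give
\[
\lim_{N\to\infty}\frac{Y(z_0-N)-Y(1-z_0+N)}N=-\frac{2\,\Gamma(\sigma+\frac32)}{\Gamma(\frac52)\,\Gamma(1+\sigma)}\,\varrho_\sigma(z_0).
\]
If $Y_m$ were rational in $m$, then $Y(z)$ would be rational by Carlson's theorem, and the limit would not depend on $z_0$. So $\varrho_\sigma$ would be constant. But $\sin\pi(2z-\sigma)$ vanishes at neither $0$ nor $\frac12$, and $\sin\pi(z+c)$ vanishes at no more than one of them. Hence $\varrho_\sigma$ has a zero at one of these two points without being identically zero, a contradiction.
\end{proof}

\section{Conclusions}
For every fixed $a>-1$, we found that the sequence $E_m$ has a closed form of the type~\eqref{eq:cf} exactly when $\theta=2$ or $1/\theta\in\mathbb N$. It satisfies a linear recurrence with polynomial coefficients exactly when $\theta$ is rational. In particular, the entropy sum of Wei and Witte cannot be reduced to such a closed form anywhere strictly between the Bures-Hall and Hilbert-Schmidt ensembles. In that range, \eqref{eq:F0} is an asymptotically best polygamma approximation.

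The impossibility results concern formulas in $m$ at fixed $a$, and so also apply to formulas in both variables that specialize to them. They do not cover formulas valid only along a curve on which $a$ varies with $m$, or formulas that use functions outside the stated classes. The least order of the recurrence in Theorem~\ref{t:rec}, and the complete list of parameters for which the purity has a gamma-function formula such as~\eqref{eq:prod}, remain to be determined.

\end{document}
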